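# Tilting inequalities into facets of the set covering polytope: nearly tight oracle bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tilting rotates a valid inequality around its contact points with a polytope until it defines a facet. Lamothe, Contardo and Gruson developed this technique for the set covering polytope, where the rotations are computed by solving weighted set covering problems. We determine, up to a factor $O(\log\log s)$, how many such problems a deterministic algorithm must solve when it accesses a full-dimensional instance only through an optimization oracle. Here $s$ is the number of nonzero coefficients of the inequality and $n$ is the number of variables. We obtain a facet that contains the original face, and still cuts off a given point of the unit cube, with $O(s^2\log\log s/\log s)+n-s$ calls and unrestricted computation between calls. In polynomial time, $O(s^2)+n-s$ calls suffice. Conversely, every deterministic algorithm needs $\Omega(s^2/\log s+n-s)$ calls in the worst case. The best previous bound known to us for a polynomial-time tilting procedure is $O(s^2\log s+n)$.

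**Keywords:** Set covering, facets, tilting, oracle complexity, fractional programming

## 1 Introduction

Let $\mathcal E$ be a set of $n$ elements and $\mathcal S$ a family of subsets of $\mathcal E$. A cover is a set of elements that meets every member of $\mathcal S$. For a cost vector $c$, a cheapest cover solves

$$\min\Big\{cx:\ \sum_{e\in S}x_e\ge 1\ \ \forall S\in\mathcal S,\quad x\in\{0,1\}^{\mathcal E}\Big\}.\tag{1}$$

The convex hull of the feasible points is the set covering polytope. Its facets have been characterized for special classes of coefficients, for instance by Balas and Ng (1989) and Cornuéjols and Sassano (1989).

For general coefficients, one can start from a valid inequality and strengthen it. *Lifting* changes one coefficient at a time (Padberg, 1973; Wolsey, 1976), while *tilting* rotates the whole inequality (Espinoza et al., 2010; Chvátal et al., 2013). Lamothe et al. (2023) built a tilting theory for set covering. They describe the available rotations by a space of *tilting vectors* (their Theorem 2). They prove that a non-facet can be rotated to a face of higher dimension while a given point stays cut off (Theorems 3–5), and that null coefficients can be treated separately (Theorem 6). Their presentation assumes that all tight covers are known, and it does not bound the total number of problems (1) to be solved.

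Each rotation is a linear fractional 0–1 problem. The look-ahead Newton–Dinkelbach method of Dadush et al. (2023) solves such a problem in $s$ variables with $O(s\log s)$ oracle calls. For an inequality with $s$ nonzero coefficients, this leads to a facet after $O(s^2\log s+n)$ calls. If running time is ignored, bisection over the $2^s$ possible ratios of each rotation gives $O(s^2+n)$. Other bounds depend on the size of the data (Matsui et al., 1992; Gupta and Zhu, 2026, for submodular functions) or on a condition number (Dadush et al., 2026). We know of no subquadratic upper bound and no superlinear lower bound for reaching a facet.

In this work, we strengthen the tilting theorems of Lamothe et al. into a nearly exact count of oracle calls. No tight cover needs to be known in advance. Our contributions are as follows.

- We reach a facet with $O(s^2\log\log s/\log s)+n-s$ calls, using unrestricted computation between calls. Thus a rotation costs $o(s)$ calls on average.
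- We give a deterministic polynomial-time procedure with $O(s^2)+n-s$ calls. Both procedures rotate along short integer vectors.
- We prove that every deterministic algorithm that sees the instance only through the oracle needs $\Omega(s^2/\log s)$ calls in the worst case, whichever objectives it submits and whichever facet containing the face it returns.
- We show that the term $n-s$ is necessary as well. This quantifies the advantage of sparse inequalities observed by Lamothe et al.

Section 2 defines the problem and states the main theorem. Section 3 describes the procedure, and Section 4 analyzes its rotations. Null coefficients are treated in Section 5. Section 6 proves the nearly quadratic lower bound, and Section 7 lists open questions.

## 2 Notations and preliminaries

We write $\mathcal Q(G)$ for the polytope of an instance $G$, $\gamma(\alpha)$ for the minimum of $\alpha x$ over $\mathcal Q(G)$, and $C^=(\alpha)$ for the set of covers attaining it. Sets are identified with their incidence vectors, $\mathbf e_j$ is a unit vector, and $\log$ is in base 2.

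Like Lamothe et al., we assume that $\mathcal Q(G)$ is full-dimensional. Equivalently, $\mathcal E\setminus\{e\}$ is a cover for every $e$ (Nobili and Sassano, 1989). The valid inequalities then form a pointed cone whose extreme rays are the facets. Any nonempty family closed under supersets is the family of covers of an instance: take for $\mathcal S$ the complements of its non-members.

**Definition 1.** An *oracle call* takes a rational vector $c$ and returns an arbitrary optimal solution of (1). The input of the *tilting problem* consists of

- a rational inequality $\alpha x\ge\gamma(\alpha)$ with $\alpha\ge0$ and $\gamma(\alpha)>0$;
- a rational point $x^*\in[0,1]^{\mathcal E}$ that violates it, for instance $x^*=0$.

The instance is accessible only through oracle calls. The output is a facet-defining inequality that is tight on $C^=(\alpha)$ and violated by $x^*$.

Negative costs add no power to the oracle: one can replace them by zero and add the corresponding elements to the answer. We denote the support of $\alpha$ by $U$ and its size by $s$.

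**Theorem 1.** *There are positive constants $c_0,C_0,s_0$ such that the following hold for $s_0\le s\le n$.*

*(i) A deterministic algorithm solves the tilting problem with at most $C_0s^2\log\log s/\log s+n-s$ oracle calls.*

*(ii) A deterministic algorithm solves it in oracle-polynomial time with at most $C_0s^2+n-s$ calls.*

*(iii) Every deterministic algorithm for it makes at least $\max\{c_0s^2/\log s,\ n-s\}$ calls in the worst case, even if $x^*=0$.*

In the proofs, $s$ is always assumed to be sufficiently large.

## 3 Tilting along short directions

We first work with the projection $\mathcal Q_U$ of $\mathcal Q(G)$ onto the coordinates in $U$. Put $d=s+1$ and

$$\mathcal A=\{(x_U,-1):x\text{ is a cover}\}\subset\mathbb Z^d,\qquad q=(x^*_U,-1).$$

An inequality $\mu x\ge\mu_0$ is stored as the vector $y=(\mu,\mu_0)$. It is valid if $ya\ge0$ for all $a\in\mathcal A$, and it cuts off $x^*$ if $yq<0$. One call minimizes any linear function over $\mathcal A$.

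The sets $U$ and $U\setminus\{e\}$, $e\in U$, give $d$ known vectors of $\mathcal A$ that form a basis $\mathcal A_0$ of $\mathbb R^d$. Let $\bar a$ be their sum. Every nonzero valid $y$ satisfies $y\bar a>0$.

Algorithm 1 follows the scheme of Chvátal et al. (2013). What is new is the choice of $\beta$ and the way Step 2 is carried out.

**Algorithm 1**

```
y := an integer positive multiple of (α_U, γ(α))
Step 0: compute H, a maximal independent set of vectors a ∈ A with ya = 0
while m := s − |H| > 0 do
    Step 1: choose a short integer β ≠ 0 orthogonal to H and ā, with βq ≤ 0
    Step 2: compute the largest ε* such that y + ε*β is valid,
            and a* ∈ A with βa* < 0 and (y + ε*β)a* = 0
    Step 3: replace y by an integer positive multiple of y + ε*β; add a* to H
```

We call Step 2 the *line search*. The number $m$ counts the remaining degrees of freedom. Its first value is the dimension of the space of tilting vectors for $\mathcal Q_U$.

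**Proposition 1.** *Step 0 takes polynomial time and at most $2d$ calls. Algorithm 1 performs at most one line search for each $m\in\{1,\dots,s\}$. It returns a facet of $\mathcal Q_U$ that contains the projection of $C^=(\alpha)$ and cuts off $x^*_U$.*

*Proof.* **Step 0.** We use the standard affine hull computation (Edmonds et al., 1982; Walter, 2021). Maintain an independent set $H$ of tight vectors and an independent set $H'$ of vectors orthogonal to all tight vectors. While $|H|+|H'|<d$, choose an integer vector $b$ of polynomial size in $H^\perp\setminus\operatorname{span}H'$. Minimize $(Ky+b)a$ and $(Ky-b)a$ over $\mathcal A$, with $K>2\|b\|_1$. Both minimizers are tight. If one has $ba\ne0$, add it to $H$. Otherwise add $b$ to $H'$.

**The loop.** We maintain that $y$ is valid, orthogonal to $H$, and satisfies $yq<0$. As $y\bar a>0$, the set $H\cup\{\bar a\}$ is independent. Its orthogonal complement has dimension $m$, so $\beta$ exists, and a change of sign ensures $\beta q\le0$. Since $\beta\ne0$ and $\beta\bar a=0$, some $a\in\mathcal A_0$ has $\beta a<0$. Hence $\varepsilon^*$ is finite and nonnegative, and $a^*$ exists. The vector $a^*$ is independent of $H$ because $\beta a^*\ne0$, and Step 3 preserves the three properties. At the end, $H$ consists of $s$ independent tight vectors, and their span contains all the initially tight ones. ∎

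The next lemma provides the directions. Short lattice vectors have served to reduce dimension in other oracle algorithms, such as that of Jiang (2023). Here they keep the denominators of the line search small.

**Lemma 1.** *In Step 1, there is a choice with $\|\beta\|_1\le d^{2d/m}$. A choice with $\log\|\beta\|_1=O(\sqrt d\log d+(d\log d)/m)$ can be found in polynomial time.*

*Proof.* The vector $\beta$ must satisfy $d-m$ independent homogeneous equations with integer coefficients of absolute value at most $d$. Siegel's lemma (Bombieri and Gubler, 2006, Section 2.9) states that $k<d$ such equations have a nonzero integer solution with $\|\beta\|_\infty\le(d^2)^{k/(d-k)}$. This gives the first bound.

For the second, let $m'=\min\{m,\lceil\sqrt d\rceil\}$. Add equations $\beta_e=0$ until the solution space has dimension $m'$. The determinant of the lattice of integer solutions is at most the product of the norms of the equations, hence at most $d^{3d/2}$. A basis of this lattice is computable in polynomial time. The algorithm of Lenstra et al. (1982) then finds a nonzero lattice vector of Euclidean norm at most $2^{m'}d^{3d/(2m')}$. ∎

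## 4 Computation of the rotations

Fix $y$, $\beta$ and an integer $T\ge\|\beta\|_1$. For $a\in\{0,1\}^U\times\{-1\}$, put $h(a)=ya$ and $g(a)=-\beta a$. If $g(a)>0$, we call $a$ a *candidate*, with *slope* $g(a)\in\{1,\dots,T\}$ and *ratio* $\rho(a)=h(a)/g(a)$. Candidates need not belong to $\mathcal A$. The line search asks for a candidate of $\mathcal A$ with the smallest ratio, which is $\varepsilon^*$.

One call evaluates the convex function

$$v(\varepsilon)=\max_{a\in\mathcal A}\big(\varepsilon g(a)-h(a)\big)$$

and returns a maximizer. For $\varepsilon\ge0$, we have $v(\varepsilon)>0$ exactly when $\varepsilon>\varepsilon^*$. So one call decides whether $\varepsilon^*<\varepsilon$, and we refer to this as a *comparison*. If $\varepsilon>\varepsilon^*$, the maximizer is a candidate with ratio in $[\varepsilon^*,\varepsilon)$.

### 4.1 Newton steps with integer slopes

A *descent* is a sequence of calls at values $\varepsilon_0,\varepsilon_1,\ldots>\varepsilon^*$, with maximizers $a_i$, such that $\varepsilon_{i+1}\le\rho(a_i)$. The step from $i$ to $i+1$ is a *Newton step* if equality holds. A descent is started at or below the ratio of a candidate in $\mathcal A_0$. If a call at the last ratio found returns $v=0$, the line search is solved.

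Write $g_i=g(a_i)$ and $\delta_i=\varepsilon_i-\varepsilon^*$. For $B\ge2$, a Newton step is *slow* if $g_{i+1}\le(1-1/B)g_i$, and *contracting* if $\delta_{i+1}\le2\delta_i/B$.

A *$B$-chain* is a sequence of candidates with strictly decreasing ratios in which each slope is at most $1-1/B$ times the previous one. It has at most $1+B\ln T$ terms.

**Lemma 2.** *In a descent, the slopes never increase, and they decrease strictly at Newton steps. The vectors $a_i$ at which slow steps start form a $B$-chain. At most $\log T$ Newton steps are neither slow nor contracting.*

*Proof.* The $g_i$ are subgradients of $v$ at decreasing points, so they never increase. Also $\rho(a_{i+1})<\varepsilon_{i+1}\le\rho(a_i)$. This proves the claim on chains.

Let $v_i=v(\varepsilon_i)$. At a Newton step, $v_i=g_i(\varepsilon_i-\varepsilon_{i+1})$. Evaluating $a_{i+1}$ at $\varepsilon_i$ gives $v_i\ge v_{i+1}+g_{i+1}(\varepsilon_i-\varepsilon_{i+1})$. We obtain the inequality of Radzik (1998),

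$$\frac{v_{i+1}}{v_i}+\frac{g_{i+1}}{g_i}\le1 .$$

Thus $g_{i+1}<g_i$, and $v_{i+1}\le v_i/B$ unless the step is slow.

The numbers $\theta_i=v_i/\delta_i$ lie in $[1,T]$. They never increase, since $v$ is convex and $v(\varepsilon^*)=0$. Hence $\theta_{i+1}\le\theta_i/2$ for at most $\log T$ steps. Any other Newton step that is not slow has $\delta_{i+1}/\delta_i=(v_{i+1}/v_i)(\theta_i/\theta_{i+1})\le2/B$. ∎

**Proposition 2.** *A descent made of Newton steps solves the line search with $O(d+d^{1/4}\log T)$ calls.*

*Proof.* Let $R=\lceil d^{1/4}\rceil$ and $B=2R$. By Lemma 2, all but $O(R\log T+1)$ steps are contracting. We bound the number $N$ of contracting steps by a variant of a lemma of Goemans (see Dadush et al., 2023, Lemma 3.5).

For a contracting step $i$, we have $(y+\varepsilon^*\beta)a_i=g_i\delta_{i+1}>0$. This number is divided by at least $R$ from one contracting step to the next. Therefore the $R^N$ sums $\sum k_ia_i$, taken over these steps with integers $0\le k_i<R$, are distinct. If $N\ge1$, their entries have absolute value less than $NR$, so $R^N\le(2NR)^d$. Since $d\le R^4$, this gives $R^{N/d-5}\le2N/d$. As $R\ge2$, it follows that $N<10d$. ∎

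### 4.2 A sublinear line search

We now show that small slopes allow fewer than $d$ calls. Newton's method finishes quickly in an interval that contains few distinct slopes. The main point is that the intervals containing many slopes cannot branch too often.

**Proposition 3.** *Suppose that $T=d^t$ for an integer $1\le t\le d^{1/5}$, and that $y$ is an integer vector with $\|y\|_1\le d^d$. Then the line search can be solved with $O(\log(2t)\,d\log\log d/\log d)$ calls.*

Multiply $y$ by $T^2$, which does not change the resulting inequality. Then $\varepsilon^*\in[0,d^{2d})$, and distinct ratios differ by at least 1. Put

$$\tau=\lceil\sqrt d\rceil,\qquad\Gamma=\lfloor\log T\rfloor+1,\qquad W=\tau\Gamma=O(d^{0.7}\log d).$$

An interval is *$B$-rich* if it contains the ratios of a $B$-chain with $W$ terms, and *$B$-poor* otherwise. This can be decided without the oracle. Intervals $[j,j+1)$ are always poor. For $B_0=\lfloor\sqrt d\rfloor$, every interval is $B_0$-poor, because $1+B_0\ln T<W$.

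Fix an integer $B$ with $B_0\le B\le T$, and let $M=B^3\ge d$. A *cell* is an interval $[jM^i,(j+1)M^i)$ with integers $i,j\ge0$. For $i\ge1$, its *children* are its $M$ subcells of length $M^{i-1}$. The *root* is $[0,M^{2d})$.

Define $N(I)=1$ if the cell $I$ is $B^2$-poor. Otherwise, let $N(I)$ be the sum of the two largest values of $N$ among the children of $I$. Let $N_0$ be the value at the root.

**Lemma 3.** $\log N_0=O(d\log\log d/\log d)$.

The scale-by-scale argument below is in the spirit of projection theorems for fractal measures (Hochman and Shmerkin, 2012).

*Proof.* *We take one candidate from each of $r$ rich cells and show that their sum nearly determines the cells. There are only $(r+1)^s$ possible sums.*

**Selecting cells.** Assume $N_0\ge2$. Starting at the root, keep two children with the largest values in every $B^2$-rich cell that is reached. This gives a binary tree with $N_0-1$ inner cells, all $B^2$-rich.

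Each inner cell contains the ratios of a $B^2$-chain with $\tau\Gamma$ terms. Among these terms, $\tau$ have their slopes in one range $[V,2V)$, where $V\le T$ is a power of two. These slopes differ pairwise by at least $V/B^2$. At least $(N_0-1)/(2d\Gamma)$ inner cells share the same $V$ and the same length $\ell$. Write these cells as $[\ell z,\ell(z+1))$ for $z\in Z\subset\mathbb Z$.

For each $z\in Z$ we thus have a set $\Lambda(z)$ of $\tau$ slopes, and candidates $a(z,\lambda)$ of slope $\lambda\in\Lambda(z)$, with

$$\lambda z\le h(a(z,\lambda))/\ell<\lambda z+\lambda.\tag{2}$$

Let $i\ge1$. The elements $z\in Z$ at distance less than $M^{i+1}$ from a given integer give at most 3 values of $\lfloor z/M^{i+1}\rfloor$. Since the tree is binary, they give at most 12 values of $\lfloor z/M^{i-1}\rfloor$.

**Bad scales.** Let $r=\lfloor(\log d)/16\rfloor$. Consider the $(|Z|\tau)^r$ pairs $(\mathbf z,\boldsymbol\lambda)$ with $\mathbf z\in Z^r$ and $\lambda_j\in\Lambda(z_j)$. A scale $i\in\{1,\dots,2d-1\}$ is *bad* for the pair if some $\mathbf z'\in Z^r$ satisfies

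$$M^i\le\|\mathbf z-\mathbf z'\|_\infty<M^{i+1}\qquad\text{and}\qquad|\boldsymbol\lambda(\mathbf z-\mathbf z')|\le2rV.\tag{3}$$

Fix $\mathbf z$ and $i$, and choose $\boldsymbol\lambda$ uniformly at random. Group the vectors $\mathbf z'$ satisfying the first condition of (3) according to $(\lfloor z'_j/M^{i-1}\rfloor)_j$. There are at most $12^r$ groups. Fix a representative $\mathbf z''$ of a group. If some member of the group satisfies the second condition, then

$$|\boldsymbol\lambda(\mathbf z-\mathbf z'')|\le2rV+2rVM^{i-1}\le4rVM^{i-1}.\tag{4}$$

Some $j$ has $|z_j-z''_j|\ge M^i$. Changing $\lambda_j$ alone changes $\boldsymbol\lambda(\mathbf z-\mathbf z'')$ by at least $VM^i/B^2=BVM^{i-1}>8rVM^{i-1}$. So (4) has probability at most $1/\tau$.

Hence $i$ is bad with probability at most $12^r/\tau\le d^{-1/4}$. By Markov's inequality, at least half of all pairs have at most $4d^{3/4}$ bad scales.

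**Encoding.** Encode each of these pairs by

- the vector $\boldsymbol\lambda$;
- the sum $\sum_ja(z_j,\lambda_j)$;
- for $i=0$ and for each bad $i$, the number $i$ and the $r$ residues $\lfloor z_j/M^i\rfloor \bmod 2M$.

Suppose that $(\mathbf z,\boldsymbol\lambda)$ and $(\mathbf z',\boldsymbol\lambda)$ have the same code and that $\mathbf z\ne\mathbf z'$. Applying $h$ to the equal sums and using (2) gives $|\boldsymbol\lambda(\mathbf z-\mathbf z')|\le2rV$. Let $i$ satisfy $M^i\le\|\mathbf z-\mathbf z'\|_\infty<M^{i+1}$. Then $i$ is zero or bad, so it is recorded in the code. The integers $\lfloor z_j/M^i\rfloor$ and $\lfloor z'_j/M^i\rfloor$ differ by at most $M$ and agree modulo $2M$, so they are equal. This gives $\|\mathbf z-\mathbf z'\|_\infty<M^i$, a contradiction.

The encoding is therefore injective, and

$$\tfrac12(|Z|\tau)^r\le T^r\,(r+1)^s\,\big(1+2d(2M)^r\big)^{4d^{3/4}+1}.$$

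Since $M\le T^3$ and $d\le T$, we get

$$\log|Z|\le\frac{s\log(r+1)}{r}+O(d^{3/4}\log T).$$

The last term is $O(d^{0.95}\log d)$. As $N_0\le1+2d\Gamma|Z|$, the lemma follows. ∎

The next lemma turns this count into a search. It uses heavy paths, as in Sleator and Tarjan (1983).

**Lemma 4.** *Given a $B$-poor interval $[u',u)$ containing $\varepsilon^*$, one can solve the line search or find a $B^2$-poor cell containing $\varepsilon^*$ with $O(d\log\log d/\log d)$ calls.*

*Proof.* We run a single descent, at values at most $u$, and interleave it with comparisons that are not part of it. All the ratios returned in the descent lie in $[\varepsilon^*,u)$. By Lemma 2, at most $W+\log T$ of its Newton steps are not contracting. We stop if the line search is solved along the way.

**Finding a child.** Suppose that a cell $J$ with $|J|>1$ is known to contain $\varepsilon^*$. Resume the descent at the minimum of $u$, the right end of $J$ and the last ratio found. Then $\delta_i\le|J|$. Continue with Newton steps, and compare $\varepsilon^*$ with $\varepsilon_i-|J|/M$ after each call.

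Since $(2/B)^4\le1/M$, after at most four contracting steps we learn that $\varepsilon^*\in[\varepsilon_i-|J|/M,\varepsilon_i)$. This interval meets at most two children of $J$, and one more comparison identifies the child containing $\varepsilon^*$. The cost is $O(1)$ calls, plus two for each non-contracting step.

**Moving down the tree.** Let $I$ be a $B^2$-rich cell known to contain $\varepsilon^*$. At first $I$ is the root, and there is nothing to do if the root is poor. Follow children of largest value, $I=I_0\supset I_1\supset\dots\supset I_k$, until the first $B^2$-poor cell. Let $\omega_j$ be the second largest value among the children of $I_j$. Then $N(I)=1+\sum_{j<k}\omega_j$ and $\omega_j\le N(I)/2$.

Split $I$ into the following pieces: $I_k$, with weight 1, and the left and right parts of each $I_j\setminus I_{j+1}$, with weight $\omega_j$ each. The total weight is at most $2N(I)$. Comparing $\varepsilon^*$ with both ends of a weighted median piece either locates it in that piece or halves the remaining weight. So the piece containing $\varepsilon^*$, of weight $\omega$, is found with at most $2\log(N(I)/\omega)+4$ comparisons.

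If this piece is $I_k$, put $I'=I_k$. If it lies in $I_j\setminus I_{j+1}$, find the child $I'$ of $I_j$ that contains $\varepsilon^*$. In both cases $N(I')\le\omega\le N(I)/2$. Repeat from $I'$ until the cell is $B^2$-poor.

There are at most $\log N_0$ rounds, and their weighted searches use at most $6\log N_0$ comparisons in all. The total cost is $O(\log N_0+W+\log T)$, and Lemma 3 applies. ∎

*Proof of Proposition 3.* Start with $B=B_0$ and the interval $[0,d^{2d})$. While $B\le T$, apply Lemma 4 and square $B$. After $O(\log(2t))$ applications, either the line search is solved or we have a $B$-poor interval containing $\varepsilon^*$ with $B>T$. In the second case, start a descent at or below the right end of this interval and use Newton steps. The slopes are strictly decreasing integers in $[1,T]$, so every step is slow. By Lemma 2 there are fewer than $W$ steps. ∎

### 4.3 Total number of calls

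**Proposition 4.** *Algorithm 1 can be implemented in oracle-polynomial time with $O(s^2)$ calls. Without a restriction on time, it can be implemented with $O(s^2\log\log s/\log s)$ calls.*

*Proof.* **Polynomial time.** Use the second choice of Lemma 1 and Proposition 2. The number of calls is

$$\sum_{m=1}^sO\Big(d+d^{3/4}\log d+\frac{d^{5/4}\log d}{m}\Big)=O(d^2).$$

In Step 3, take $g(a^*)y+h(a^*)\beta$ as the new vector. Its $\ell_1$-norm is at most $2T\|y\|_1$, so all numbers have polynomial size.

**Unrestricted time.** Before each line search, we replace $y$ by a small vector without calling the oracle. Consider the cone of vectors $y'$ such that, for every $a\in\{0,1\}^U\times\{-1\}$, the number $y'a$ is zero or has the same sign as $ya$. This cone is pointed and contains $y$, so one of its extreme rays satisfies $y'q<0$. By Cramer's rule, that ray contains a nonzero integer vector of $\ell_1$-norm at most $d!\le d^d$. This vector is valid and is tight wherever $y$ is tight, so it may replace $y$.

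Now use the first choice of Lemma 1. For $m<d^{0.9}$, Proposition 2 gives $O(d+d^{5/4}(\log d)/m)$ calls, for a total of $O(d^{1.9})$. For $m\ge d^{0.9}$, apply Proposition 3 with $t=\lceil2d/m\rceil$. Since $\sum_{m\le d}\log(6d/m)=O(d)$, these line searches use $O(d^2\log\log d/\log d)$ calls. ∎

## 5 The cost of the null coefficients

The elements outside $U$ are added by classical sequential lifting, as in Lamothe et al. (2023, Section 5). We include the argument to check that $x^*$ stays cut off. Together with Propositions 1 and 4, it proves parts (i) and (ii) of Theorem 1.

**Proposition 5.** *The output of Algorithm 1 can be turned into a solution of the tilting problem with $n-s$ calls, in polynomial time.*

*Proof.* Let $\mu x\ge\mu_0$ be a facet of the projection $\mathcal Q_V$, where $V\supseteq U$, that is tight on $C^=(\alpha)$ and violated by $x^*$. Take $e\notin V$. One call with a large cost on $e$ computes

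$$\eta=\min\{\mu x:x\text{ is a cover},\ x_e=0\}-\mu_0\ge0.$$

The inequality $\mu x+\eta x_e\ge\mu_0+\eta$ is valid. It is tight at the minimizer and at the old tight points extended by $x_e=1$, so it is a facet of $\mathcal Q_{V\cup\{e\}}$. If $\eta>0$, every cover that was tight contains $e$. Hence all tight covers remain tight. Finally, $x^*$ still violates the inequality because $x_e^*\le1$. ∎

**Proposition 6.** *For $2\le s\le n$, every deterministic algorithm for the tilting problem makes at least $n-s$ calls in the worst case, even if $x^*=0$.*

*Proof.* Let the covers be the sets that omit at most two elements, at most one of which is in $U$. The inequality $\sum_{i\in U}x_i\ge s-1$ is a facet, so it is the only correct output, up to scaling.

After fewer than $n-s$ calls, there is an $e\notin U$ such that no answer has the form $\mathcal E\setminus\{i,e\}$ with $i\in U$. Remove all covers of this form. The new instance is full-dimensional and consistent with the answers. All its tight covers contain $e$, so the inequality is not a facet of it. ∎

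## 6 A nearly quadratic lower bound

We construct an inequality with $\Omega(s)$ degrees of freedom, each of which costs $\Omega(s/\log s)$ calls. We take $n=s$. For larger $n$, add elements that belong to no subset and have coefficient zero. The notation of Sections 3 and 4 is not used here.

### 6.1 Many slopes in few coordinates

We need each degree of freedom to come with $s$ different slopes. Binary encoding would spend $\log s$ coordinates on each degree of freedom. The following lemma spends only a constant number on average. Its use of the Fourier basis is inspired by the threshold functions of Håstad (1994).

**Lemma 5.** *There are integers $p=\Omega(s)$ and $w$, with $p\le w\le s/4$, and a rational $p\times w$ matrix $A$ with entries of absolute value at most $s$, such that:*

*(a) for all $j\le p$ and $\lambda\in\{1,\dots,s\}$, some $z\in\{0,\pm1\}^w$ satisfies $Az=\lambda\mathbf e_j$;*

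*(b) the kernel of $A$ is spanned by vectors in $\{0,\pm1\}^w$.*

*Proof.* Let $k$ be the largest multiple of 10 with $w:=11\cdot2^k\le s/4$, and let $R=2^{k/10}$. Then $2^k=\Omega(s)$ and $R\le s<R^{11}$. Let $\mathcal F$ be the set of $u\in\mathbb F_2^k$ whose Hamming weight satisfies $k/2\le|u|<3k/5$. For large $k$, we have $p:=|\mathcal F|\ge2^k/3$.

Write $\chi_u(t)=(-1)^{ut}$. For $f:\mathbb F_2^k\to\mathbb R$, define $A_0f\in\mathbb R^{\mathcal F}$ by

$$(A_0f)_u=R\,2^{-k}\sum_tf(t)\chi_u(t).$$

Fix $u\in\mathcal F$. Choose a subspace $C$ of dimension $k/10$, supported on $k/2$ coordinates of the support of $u$, whose nonzero vectors have weight at least $k/10$. The greedy Gilbert–Varshamov construction provides one. Indeed, at each stage at most $2^{k/10}2^{0.73k/2}<2^{k/2}$ vectors are within distance $k/10$ of the current subspace. Every nonzero $v\in C$ has $|u+v|=|u|-|v|<k/2$, so $u+v\notin\mathcal F$.

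For $0\le\lambda\le R$, let $Y$ be a union of $\lambda$ of the $R$ cosets of $C^\perp$. The indicator of $Y$ is a combination of the $\chi_v$ with $v\in C$, and its constant term is $\lambda/R$. So $f_{u,\lambda}=\chi_u\mathbb 1_Y$ has values in $\{0,\pm1\}$ and satisfies $A_0f_{u,\lambda}=\lambda\mathbf e_u$.

Define $A(f_0,\dots,f_{10})=\sum_{i=0}^{10}R^iA_0f_i$. Its entries have absolute value at most $R$. Writing $\lambda$ in base $R$ proves (a).

The kernel of $A$ contains each $\chi_v$ with $v\notin\mathcal F$, placed in any one of the 11 blocks. For $u\in\mathcal F$ and $i<10$, it also contains the vector with $\chi_u$ in block $i$ and $-f_{u,1}$ in block $i+1$. These $11(2^k-p)+10p=w-p$ vectors are independent, as one sees by applying $A_0$ to each block. Since $A$ has rank $p$, this proves (b). ∎

### 6.2 The instances and their facets

Set

$$\ell=\lceil7\log s\rceil,\quad M=2^\ell,\quad L=\lfloor s/(7\ell)\rfloor,\quad N=\lfloor(s-2w)/3\rfloor,\quad J=s^2M^L,\quad\gamma=2^N-1.$$

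Since $L\ell\le s/7$ and $N\ge\lfloor s/6\rfloor$, we have $2wJ\le\gamma$. The $s$ elements and their coefficients $\alpha$ are as follows.

- There are $2w$ *signed elements* $t^+,t^-$, for $t\le w$, each with coefficient $J$. We write $z(x)_t=x_{t^+}-x_{t^-}$.
- There are three *registers*, each with $N$ elements of coefficients $1,2,\dots,2^{N-1}$. A subset of a register is read as an integer in binary.
- There are at most two further elements, of coefficient 1.

Let $F=\{x\in\{0,1\}^{\mathcal E}:\alpha x=\gamma,\ Az(x)=0\}$.

A *channel* is a pair $(j,\sigma)$ with $j\le p$ and $\sigma=\pm1$. For each channel and each *slope* $\lambda\in\{1,\dots,s\}$, fix $z\in\{0,\pm1\}^w$ with $Az=\sigma\lambda\mathbf e_j$. A *point* of this channel with slope $\lambda$ is a set $x$ consisting of

- the $\|z\|_1$ signed elements that represent $z$;
- the integer $\gamma-J\|z\|_1$ in the first register;
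- two integers with a positive sum $Y$ in the other two registers.

Thus $\alpha x=\gamma+Y$. The *ratio* of the point is $Y/\lambda$. In each channel, fix an *initial point* with slope 1 and ratio $M^L$.

Let $X$ be a set of points containing the initial ones. The instance $G(X)$ has as covers all supersets of members of $F\cup X$. Let $\rho_{j,\sigma}\in(0,M^L]$ be the smallest ratio of a point of $X$ in channel $(j,\sigma)$.

**Lemma 6.** *The polytope of $G(X)$ is full-dimensional, $\gamma(\alpha)=\gamma$, and $C^=(\alpha)=F$. The facets containing $F$ are exactly the inequalities*

$$\alpha x-uAz(x)\ge\gamma,\qquad u_j\in\{\rho_{j,+1},-\rho_{j,-1}\}\ \text{ for all }j\le p.$$

*Proof.* Each full register belongs to $F$, so every element is omitted by some cover. The claims on $\gamma(\alpha)$ and $C^=(\alpha)$ hold because $\alpha>0$ and $\alpha x>\gamma$ on $X$.

**Equations satisfied by $F$.** Suppose that $\mu x=\mu_0$ on $F$. In a full register, an element can be replaced by an unsigned element outside the register with the same coefficient. If its coefficient exceeds 1, it can also be replaced by two elements of half its coefficient. Both operations give members of $F$. So there is a $\theta$ with $\mu=\theta\alpha$ on the unsigned elements and $\mu_0=\theta\gamma$.

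Let $\nu=\mu-\theta\alpha$. Any set of signed elements with $Az=0$ is completed to a member of $F$ by using the first register. Hence $\nu$ sums to zero on every such set. The sets $\{t^+,t^-\}$ show that $\nu x$ is a linear function of $z(x)$. By Lemma 5(b), this function vanishes on the kernel of $A$. So the inequalities that are tight on $F$ are those of the form

$$\theta(\alpha x-\gamma)-uAz(x)\ge0,\tag{5}$$

and the pair $(\theta,u)$ is unique.

**Validity.** If (5) is valid, the initial points force $\theta\ge0$, and the points of $X$ force

$$-\theta\rho_{j,-1}\le u_j\le\theta\rho_{j,+1}\qquad\text{for all }j.$$

Conversely, these conditions make (5) valid on $F\cup X$. They also make its coefficients nonnegative, since $|(uA)_t|\le ps\theta M^L\le\theta J$. So (5) holds for all covers.

The valid inequalities that are tight on $F$ therefore form the cone over a box. This cone is a face of the cone of all valid inequalities, so its extreme rays are the facets containing $F$. ∎

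### 6.3 The adversary

We choose $X$ while answering the calls, as in the resisting oracles of Nemirovski and Yudin (1983). The difficulty is that the costs may target individual bits of the registers. We counter this by splitting each number between two registers.

*Level* $i\in\{1,\dots,L\}$ consists of the two blocks of $\ell$ bits with place value $M^{L-i}$ in the second and third registers. Put $K=s^5$. A *filling* of a level, for a slope $\lambda$ and a *digit* $D\in\{1,\dots,K\}$, is a pair of nonnegative integers with sum $\lambda D$. They fit in the two blocks since $\lambda D<M$.

From now on, apart from the initial points, we use only points in which every level is filled and the other bits of these two registers are zero. A point with digits $D_1,\dots,D_L$ has ratio $\sum_iD_iM^{L-i}<M^L$. Ratios are thus ordered lexicographically by digits.

For each *open* channel, the adversary maintains

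- a current level $i$, a *floor* $b$, and a set $\Lambda$ of slopes;
- digits $D_1,\dots,D_{i-1}$ and, for each $\lambda\in\Lambda$, prescribed fillings of the earlier levels with these digits.

A point of the channel is *live* if its slope is in $\Lambda$, it has the prescribed fillings, and its digit at level $i$ is at least $b$. Initially every channel is open, with $i=b=1$ and $\Lambda=\{1,\dots,s\}$, and $X$ consists of the initial points.

Fix a cost vector $c$ and an open channel. For $b\le D<K$, let $\varphi(D)$ be the least cost of a live point whose digit at the current level exceeds $D$. A slope $\lambda\in\Lambda$ is *safe at $D$* if the current level has a filling for $\lambda$ and $D$ such that all live points with this slope and this filling cost at least $\varphi(D)$.

**Lemma 7.** *If $b+2s^3\le K$, there is a digit $D\in\{b,b+s^2,\dots,b+(s-1)s^2\}$ at which at most one slope is unsafe.*

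*Proof.* Let $D$ and $D'=D+s^2$ be consecutive digits of this list. Suppose that $\lambda$ is unsafe at $D$ and $\lambda'$ is unsafe at $D'$. We claim that $\lambda'\le\lambda$.

Assume that $\lambda<\lambda'$, and let $k=\lceil s^2/\lambda\rceil-1$. As $\lambda\le s-1$, we have $k>\lambda$, and so

$$k\lambda<s^2<k\lambda'<s^3.$$

Because the two slopes are unsafe, there are two live points:

- $x$, with slope $\lambda$, current filling $(0,\lambda D)$, and $cx<\varphi(D)$;
- $x'$, with slope $\lambda'$, current filling $(k\lambda\lambda',\ \lambda'(D'-k\lambda))$, and $cx'<\varphi(D')$.

Exchange the first blocks of these two fillings. We obtain a point of slope $\lambda$ with digit $D+k\lambda'\in(D',K]$, and a point of slope $\lambda'$ with digit $D'-k\lambda>D$. Both are live, so their costs add up to at least $\varphi(D')+\varphi(D)$. But the exchange preserves the total cost. This contradiction proves the claim.

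If every digit of the list had two unsafe slopes, the smallest unsafe slope would start at a value at most $s-1$. By the claim, it would decrease strictly at each of the next $s-1$ digits, which is impossible. ∎

**Proposition 7.** *Every deterministic algorithm that finds a facet containing $F$ for each instance $G(X)$ makes at least $pL=\Omega(s^2/\log s)$ calls in the worst case.*

*Proof.* As noted in Section 2, we may assume that all costs are nonnegative. A cheapest member of $F\cup X$ is then a cheapest cover.

**Answering a call.** We describe the first $pL-1$ answers. For each open channel $\kappa$, take a digit $D^\kappa$ from Lemma 7 and a live point $x^\kappa$ attaining $\varphi(D^\kappa)$. Let $\kappa^*$ minimize $cx^\kappa$. Then proceed as follows.

1. Add $x^{\kappa^*}$ to $X$.
2. In channel $\kappa^*$, delete the slope that is unsafe at $D^{\kappa^*}$, if any. Fix the current digit to $D^{\kappa^*}$, and prescribe for each remaining slope a filling that shows it is safe. Move to the next level with floor 1. If the level was the last one, close the channel; it then has no live points.
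3. In every other open channel $\kappa$, raise the floor to $D^\kappa+1$.
4. Return a cheapest member of $F\cup X$.

A floor rises by at most $s^3$ per call and $pL\le s^2/4$, so Lemma 7 always applies. A channel loses at most $L<s$ slopes, so every open channel has live points. Each call advances only one channel, so some channel is always open.

**Invariants.** The set of live points only shrinks. After a call, every live point costs at least $cx^{\kappa^*}$, and hence at least as much as the answer. Each point added to $X$ was live when it was added. Consequently, at any time, all past answers are correct for $G(X)$, and they remain correct if we add any live points to $X$.

Moreover, in each channel, every live point has a smaller ratio than every point of $X$. This is true initially. It is preserved because $x^{\kappa^*}$ has a digit greater than $D^{\kappa^*}$ at the level that is being fixed.

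**Conclusion.** Suppose that the algorithm stops after fewer than $pL$ calls. For some $j$, the channels $(j,+1)$ and $(j,-1)$ have advanced fewer than $L$ times in total, so both are open. Obtain $X'$ from $X$ by adding one live point from each of them.

The answers are correct for both $G(X)$ and $G(X')$. However, both $\rho_{j,+1}$ and $\rho_{j,-1}$ are strictly smaller for $X'$, and they remain positive. By Lemma 6, the two instances have no common facet-defining inequality that is tight on $F$. The output is therefore wrong for one of them. ∎

Propositions 6 and 7 prove part (iii) of Theorem 1.

The bound of Proposition 7 also applies to algorithms that are only asked for a facet cutting off $x^*$. Let $\bar x$ be the barycenter of $F$ and take $x^*=(1-\delta)\bar x$. There are finitely many instances $G(X)$, and every facet not containing $F$ has positive slack at $\bar x$. So for a small enough $\delta>0$, independent of $X$, every facet that cuts off $x^*$ contains $F$.

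## 7 Concluding remarks

We have shown that the deterministic oracle complexity of tilting a set covering inequality into a facet is $s^2/\log s+n-s$, up to a factor $O(\log\log s)$. The savings come from the freedom to choose the tilting direction: most rotations can follow a short integer vector, and short vectors allow a sublinear line search.

Three questions remain open. The first is whether the factor $\log\log s$, which comes from Lemma 3, can be removed. The second is whether $o(s^2)$ calls can be achieved in polynomial time, since our sublinear line search enumerates exponentially many candidates. The third concerns the scope of the lower bound. It uses coefficients with $\Theta(s)$ bits and does not restrict the number of subsets. It does not cover randomized algorithms, or methods that read the constraint matrix, such as the branch-and-cut variant of Lamothe et al. (2023).

## References

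E. Balas and S. M. Ng. On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}. *Mathematical Programming*, 43:57–69, 1989.

E. Bombieri and W. Gubler. *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

V. Chvátal, W. Cook, and D. Espinoza. Local cuts for mixed-integer programming. *Mathematical Programming Computation*, 5:171–200, 2013.

G. Cornuéjols and A. Sassano. On the 0, 1 facets of the set covering polytope. *Mathematical Programming*, 43:45–55, 1989.

D. Dadush, Z. K. Koh, B. Natura, and L. A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *Mathematics of Operations Research*, 48, 2023. Numbering as in arXiv:2004.08634.

D. Dadush, L. A. Végh, and G. Zambelli. On finding exact solutions of linear programs in the oracle model. arXiv:2606.11820, 2026. Preliminary version in SODA 2022.

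J. Edmonds, L. Lovász, and W. R. Pulleyblank. Brick decompositions and the matching rank of graphs. *Combinatorica*, 2:247–274, 1982.

D. Espinoza, R. Fukasawa, and M. Goycoolea. Lifting, tilting and fractional programming revisited. *Operations Research Letters*, 38:559–563, 2010.

S. Gupta and A. Zhu. Faster parametric submodular function minimization by exploiting duality. arXiv:2603.08672, 2026.

J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7:484–492, 1994.

M. Hochman and P. Shmerkin. Local entropy averages and projections of fractal measures. *Annals of Mathematics*, 175:1001–1059, 2012.

H. Jiang. Minimizing convex functions with rational minimizers. *Journal of the ACM*, 70(1), 2023.

F. Lamothe, C. Contardo, and M. Gruson. Tilted inequalities and facets of the set covering polytope: a theoretical analysis. Les Cahiers du GERAD G–2023–10, 2023.

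A. K. Lenstra, H. W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

T. Matsui, Y. Saruwatari, and M. Shigeno. An analysis of Dinkelbach's algorithm for 0-1 fractional programming problems. Technical report METR92-14, University of Tokyo, 1992.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

P. Nobili and A. Sassano. Facets and lifting procedures for the set covering polytope. *Mathematical Programming*, 45:111–137, 1989.

M. W. Padberg. On the facial structure of set packing polyhedra. *Mathematical Programming*, 5:199–215, 1973.

T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*. Kluwer, 1998.

D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26:362–391, 1983.

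M. Walter. Face dimensions of general-purpose cutting planes for mixed-integer linear programs. In *IPCO*, 2021. arXiv:2011.06076.

L. A. Wolsey. Facets and strong valid inequalities for integer programs. *Operations Research*, 24:367–372, 1976.
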